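\documentclass[parskip=half,numbers=noenddot]{scrartcl}
\usepackage[USenglish]{babel}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{example}[lemma]{Example}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\IN}{\mathbb{N}}
\newcommand{\Sp}{\mathfrak{S}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\st}{\mathsf{start}}
\newcommand{\src}{\mathsf{source}}
\newcommand{\snk}{\mathsf{sink}}
\newcommand{\idle}{\mathsf{idle}}
\DeclareMathOperator{\In}{In}
\DeclareMathOperator{\Out}{Out}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\begin{center}
{\bfseries\Large Which extreme-value copulas come from strong IDT subordinators? Undecidability and universality of the infinite extendibility problem}
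\par\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent
A bivariate extreme-value copula is conditionally iid exactly when it is generated by a non-decreasing process that is strongly infinitely divisible with respect to time (IDT). We show that no algorithm can recognize these copulas. This holds already for symmetric stable tail dependence functions $\ell$ such that $x\mapsto\ell(1,x)$ is a quadratic spline on $[0,1]$ with rational knots and coefficients. For linear splines the question is decidable. More generally, we determine all sets that can occur as the answer to the question in a parametric family. Given $k$ such copulas, the weights for which their weighted geometric mean is conditionally iid form a convex and effectively closed subset of the unit simplex, and every convex and effectively closed subset arises in this way. The same is true for a class of absolutely continuous copulas with piecewise rational $\ell$. As applications, we show that extendibility up to a computable dimension cannot guarantee infinite extendibility, and we obtain a one-parameter family that is conditionally iid precisely up to a non-computable threshold.
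\end{abstract}

\textbf{Keywords:} strong IDT process; extreme-value copula; conditionally iid; de Finetti's theorem; complete positivity; undecidability.\\
\textbf{2020 AMS Subject Classification:} 60G09; 60G70; 60E07; 03D35.

\section{Introduction}
A right-continuous, non-decreasing process $H=\{H_t\}_{t\geq0}$ with values in $[0,\infty]$ and $H_0=0$ is a \emph{strong IDT subordinator} if, for every $n\in\IN$, it has the law of the sum of $n$ independent copies of $\{H_{t/n}\}_{t\geq0}$. L\'evy subordinators are the classical examples. Mai and Scherer \cite{MS19} study the larger family
\begin{gather*}
H^{(F,L)}_t=\int_0^\infty-\log F\Big(\frac st-\Big)\,\dd L_s,\quad t\geq 0,
\end{gather*}
built from a distribution function $F$ and a L\'evy subordinator $L$. One of their motives is the following construction. Normalize $H$ by $\IE[e^{-H_1}]=e^{-1}$, and let $Y_1,Y_2,\ldots$ be its first passage times above independent unit exponential levels. Then $\{1/Y_i\}_{i\in\IN}$ is an exchangeable max-stable sequence, and
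\begin{gather}\label{eq_H}
\IP(Y_1>x,\,Y_2>y)=\IE\big[e^{-H_x-H_y}\big]=e^{-\ell(x,y)},\quad x,y\geq0,
\end{gather}
for a symmetric \emph{stable tail dependence function} $\ell$. The associated \emph{extreme-value copula} $C_\ell(u,v)=\exp\{-\ell(-\log u,-\log v)\}$ is \emph{conditionally iid}, which means that it is a mixture of product measures with two equal factors.

This article is about the inverse problem: \emph{given an extreme-value copula, is it generated by some $H$?} In view of de Finetti's theorem, this is an instance of the \emph{infinite extendibility problem}, which asks for the members of a given family of multivariate laws that are margins of infinite exchangeable sequences, see \cite{Aldous} and the survey \cite{Mai20b}. For Marshall--Olkin laws, where $H$ is a L\'evy subordinator, the problem reduces to a truncated Hausdorff moment problem and has an explicit solution \cite{Mai20b}. For extreme-value copulas, all infinite sequences have been described in \cite{Mai20a}, building on \cite{KM,MS14}, and a necessary condition on their bivariate margins is given in \cite{MS20}. For arbitrary laws there is a functional-analytic criterion \cite{KY}, but it involves all bounded test functions. A criterion that can be checked on a given extreme-value copula has been missing, even in dimension two.

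We prove that there is no such criterion, and we determine which answers the problem can have. The article is organized as follows.
\begin{itemize}
\item \textbf{Section \ref{sec_anatomy}:} We express extendibility in terms of autocorrelations of non-negative measures on the line and state the main result, Theorem \ref{thm_main}. It concerns families $C_{\ell_1}^{\theta_1}\cdots C_{\ell_k}^{\theta_k}$, with $\theta$ in the unit simplex, where each $\ell_i(1,\cdot)$ is a quadratic spline with rational data. The set of conditionally iid parameters is always convex, and a computer program can exhaust its complement by balls. Conversely, every subset of the simplex with these two properties occurs.
\item \textbf{Section \ref{sec_construction}:} We construct the splines. The Pickands measure is designed so that every strong IDT subordinator which generates it must contain the record of a non-terminating computation. The main difficulty is to write this measure down in closed form without running the computation.
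\item \textbf{Section \ref{sec_app1}:} No algorithm decides whether a given spline copula is conditionally iid. Moreover, there is no computable bound on the dimension in which a non-extendible spline copula first fails to have an exchangeable extreme-value extension.
\item \textbf{Section \ref{sec_app2}:} We identify the thresholds of extendibility that occur in one-parameter families. Some of them are not computable.
\end{itemize}
Section \ref{sec_conc} concludes, and the proofs of the lemmas are collected in the Appendix.

On a finite state space, a pair is conditionally iid if and only if its probability matrix is completely positive. This property is NP-hard \cite{DG} but decidable. Translation-invariant complete positivity has been used in discrete geometry \cite{DOV}. The closest undecidability results known to us concern inequalities for graph densities \cite{HN} and margins of translation-invariant random fields in the plane \cite{WN}. We borrow three general ideas. Piecewise linear maps can simulate machines \cite{KCG}. A witness can sometimes be disguised so that its low-order margins are known in advance, as in zero-knowledge proofs \cite{BG}. Finally, the possible values of an invariant may be characterized by computability alone, as for the entropies of multidimensional shifts of finite type \cite{HM}.

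\section{Anatomy of the bivariate margins}\label{sec_anatomy}
\subsection{Technical preliminaries}
We use the following result, see \cite[Theorem 5.3]{MS14} and \cite[Theorem 2.2 and Remark 2.4]{Mai20a}. Let $\ell_\infty$ be a function on the non-negative sequences $t=(t_1,t_2,\ldots)$ with finitely many non-zero terms, and let $\ell_\infty(1,0,0,\ldots)=1$. The following statements are equivalent.
\begin{itemize}
\item[(i)] $\ell_\infty$ is homogeneous of order one, and $e^{-\ell_\infty}$ is the survival function of an exchangeable sequence.
\item[(ii)] $\ell_\infty(t)=-\log\IE[\exp(-\sum_iH_{t_i})]$ for a strong IDT subordinator $H$.
\item[(iii)] There are $b\in[0,1]$ and a probability measure $\mu$ on the distribution functions on $[0,\infty)$ with unit mean such that
\begin{gather}\label{eq_mai}
\ell_\infty(t)=b\sum_it_i+(1-b)\int\IE_F\big[\max_it_iX_i\big]\,\mu(\dd F),
\end{gather}
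where under $\IE_F$ the $X_i$ are iid with distribution function $F$.
\end{itemize}

From now on, $\ell$ denotes a symmetric bivariate stable tail dependence function. Its Pickands representation \cite{Pickands} is $\ell(x,y)=2\,\IE[\max\{xQ_1,yQ_2\}]$, where $(Q_1,Q_2)$ is exchangeable and non-negative, satisfies $Q_1+Q_2=1$, and is unique in law. We work on a logarithmic scale, with base $4$ in order to keep all numbers rational. Define the \emph{log-ratio measure} of $\ell$ by
\begin{gather*}
m(\cdot):=2\,\IE\big[\sqrt{Q_1Q_2}\,;\ \log_4(Q_1/Q_2)\in\cdot\,\big].
\end{gather*}
The Pickands representation then reads
\begin{gather}\label{eq_m}
\ell(x,y)=x+y-\int_\IR\min\{2^hx,\,2^{-h}y\}\,m(\dd h).
\end{gather}
This is an affine bijection between the functions $\ell$ and the symmetric measures $m$ on $\IR$ with $\int2^h\,m(\dd h)\leq1$.

For a finite measure $f$ on $\IR$, we write $\check f$ for its reflection at the origin and put $\sym(f):=f+\check f$. The \emph{autocorrelation} of $f$ is the convolution $\check f*f$. We call a finite measure $m$ \emph{completely positive} if
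\begin{gather}\label{eq_cp}
m=\int\check f*f\ \pi(\dd f)
\end{gather}
for a finite measure $\pi$ on the finite, non-negative measures on $\IR$. The completely positive measures form a convex cone.

\begin{lemma}[Four descriptions of extendibility]\label{lem_cp}
The following statements are equivalent.
\begin{itemize}
\item[(a)] $C_\ell$ is conditionally iid.
\item[(b)] The law on $(0,\infty)^2$ with survival function $1/(1+\ell)$ is conditionally iid.
\item[(c)] $\ell$ is generated by a strong IDT subordinator as in (\ref{eq_H}).
\item[(d)] The log-ratio measure of $\ell$ is completely positive.
\end{itemize}
\end{lemma}
\begin{proof}
Deferred to the Appendix.
\end{proof}

In this case we call $\ell$ \emph{extendible}. The equivalence of (c) and (d) is a restatement of (\ref{eq_mai}). Statement (a) allows any exchangeable extension, max-stable or not.

\begin{example}[The processes $H^{(F,L)}$]
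For $X\sim F$, put $f_F(\dd u):=2^u\,\IP(\log_4X\in\dd u)$. Let $L$ have L\'evy measure $\nu_L$ and neither drift nor killing. By \cite{MS19}, a normalized process $H^{(F,L)}$ has $\ell(x,y)=\int\IE_{F^z}[\max\{xX_1,yX_2\}]\,\nu_L(\dd z)$. Hence
\begin{gather*}
m=\int\check f_{F^z}*f_{F^z}\ \nu_L(\dd z).
\end{gather*}
L\'evy subordinators correspond to a Bernoulli law $F$. Each $f_{F^z}$ is then a single atom, and $m$ is a multiple of $\delta_0$.
\end{example}

\subsection{Copulas with a finite description}
By symmetry and homogeneity, $\ell$ is determined by the function $\ell(1,\cdot)$ on $[0,1]$. We consider two classes. In both, $[0,1]$ is divided into finitely many intervals with rational end points.
\begin{itemize}
\item $\ell\in\Sp$ if, on each interval, $\ell(1,x)$ is a polynomial of degree at most two with rational coefficients. Kinks at the end points are allowed.
\item $\ell\in\Sp'$ if, on each interval, $\ell(1,x)$ is a polynomial in $x$ and $1/x$ with rational coefficients, and $\ell(1,\cdot)$ is twice continuously differentiable on $(0,\infty)$. The copula $C_\ell$ is then absolutely continuous.
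\end{itemize}
A member of either class is specified by a finite list of rational numbers, and this list is the input of all algorithms below. The simplest case can be decided.

\begin{lemma}[Linear splines]\label{lem_linear}
There is an algorithm which decides whether a given $\ell\in\Sp$ with piecewise linear $\ell(1,\cdot)$ is extendible.
\end{lemma}
\begin{proof}
Deferred to the Appendix.
\end{proof}

Let $S_k:=\{\theta\in[0,1]^k:\theta_1+\ldots+\theta_k=1\}$. The function $\theta_1\ell_1+\ldots+\theta_k\ell_k$ corresponds to the copula $C_{\ell_1}^{\theta_1}\cdots C_{\ell_k}^{\theta_k}$. To solve the extendibility problem for this parametric family means to determine the region
\begin{gather*}
K(\ell_1,\ldots,\ell_k):=\{\theta\in S_k\,:\,\theta_1\ell_1+\ldots+\theta_k\ell_k\text{ is extendible}\}.
\end{gather*}
A set $K\subset\IR^k$ is \emph{effectively closed} if some program lists open balls, with rational centers and radii, whose union is $\IR^k\setminus K$. We refer to it as a \emph{program for} $K$. The empty set is allowed.

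\begin{lemma}[Necessary properties of the region]\label{lem_nec}
For $\ell_1,\ldots,\ell_k\in\Sp\cup\Sp'$, the set $K(\ell_1,\ldots,\ell_k)$ is convex and effectively closed. A program for it can be computed from $\ell_1,\ldots,\ell_k$.
\end{lemma}
\begin{proof}
Deferred to the Appendix.
\end{proof}

Our main result says that there are no further restrictions.

\begin{theorem}[Universality of the extendibility problem]\label{thm_main}
Let $k\in\IN$ and $K\subset S_k$. The following statements are equivalent.
\begin{itemize}
\item[(a)] $K$ is convex and effectively closed.
\item[(b)] $K=K(\ell_1,\ldots,\ell_k)$ for some $\ell_1,\ldots,\ell_k\in\Sp$.
\item[(c)] $K=K(\ell_1,\ldots,\ell_k)$ for some $\ell_1,\ldots,\ell_k\in\Sp'$.
\end{itemize}
If (a) holds, functions as in (b) and (c) can be computed from $k$ and a program for $K$.
\end{theorem}

\section{Writing a computation into a Pickands measure}\label{sec_construction}
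Throughout this section, $K\subset S_k$ is convex and effectively closed. The measure $m$ in (\ref{eq_cp}) can constrain almost every $f$ in two ways. A distance outside the support of $m$ cannot occur within the support of $f$. Further, if a linear functional of $\check f*f$ is a sum of squares and vanishes at $m$, then each square vanishes. We use the first mechanism to arrange $f$ in clusters, and the second to make the masses of consecutive clusters follow the steps of a machine.

The autocorrelation of such an $f$ depends on the entire computation, which we do not know. We therefore add further autocorrelations that fill it up to a prescribed total. Lemma \ref{lem_pad} does this for equal and adjacent clusters, and Lemma \ref{lem_encode} for distant ones.

\subsection{Machines and chains}
A \emph{machine} has finitely many states, among them an initial state $q_0$, and a finite set $I\supset\{0,1,\ldots,k,*\}$ of registers, which hold non-negative real numbers $x_i$. It has finitely many \emph{rules} $(q,A,B,q')$, where $q,q'$ are states and $A,B$ are non-negative $I\times I$ matrices. For every $y\in[0,\infty)^I$, such a rule permits a step from state $q$ with contents $Ay$ to state $q'$ with contents $By$. With $E_{ij}$ denoting the matrix units, we allow the following instructions, where $i\notin\{0,*\}$ and $j\notin\{i,*\}$.
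\begin{center}
\begin{tabular}{lll}
\toprule
Instruction & $A$ & $B$\\
\midrule
do nothing & $\Id$ & $\Id$\\
add $x_j$ to $x_i$ & $\Id$ & $\Id+E_{ij}$\\
subtract $x_j$ from $x_i$, possible only if $x_i\geq x_j$ & $\Id+E_{ij}$ & $\Id$\\
proceed only if $x_i=0$ & $\Id-E_{ii}$ & $\Id-E_{ii}$\\
erase $x_i$ & $\Id$ & $\Id-E_{ii}$\\
\bottomrule
\end{tabular}
\end{center}
Register $0$ holds the unit and is never changed. Register $*$, the \emph{key}, is neither read nor changed. A run on input $\xi\in[0,\infty)^k$ starts in $q_0$ with contents $(1,\xi,\mathbf 0)$. This means $x_0=1$, $(x_1,\ldots,x_k)=\xi$, and zero in all other registers.

\begin{lemma}[A machine for $K$]\label{lem_machine}
From a program for $K$ one can construct a machine which has an infinite run on input $\xi$ if and only if $\xi\in K$, and whose only rule leaving $q_0$ has the form $\idle=(q_0,\Id,\Id,q_1)$.
\end{lemma}
\begin{proof}
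Deferred to the Appendix.
\end{proof}

To the rules of this machine we add the \emph{auxiliary rules}
\begin{gather*}
\st=(q_0,0,\Pi,q_0),\qquad\src_q=(q,0,\Id,q),\qquad\snk_q=(q,\Id+E_{*0},0,q),
\end{gather*}
where $q$ ranges over all states and $\Pi$ is the coordinate projection onto the registers $0,\ldots,k$. A source creates arbitrary contents. A sink absorbs the contents $x$, but only if $x_*\geq x_0$. The rule $\st$ creates contents whose key is zero.

A \emph{color} is a pair $(\tau,i)$ of a rule and a register. Let $N$ be the number of colors, and let $e_c$ denote the unit vectors of $\IR^N$. For a rule $\tau$ and $y\in[0,\infty)^I$, the \emph{cell} $[\tau,y]$ is the vector $\sum_iy_i\,e_{(\tau,i)}$. Fix a rational $\epsilon\in(0,1/4]$, to be specified in Section \ref{sec_line}. Define linear maps $\In$ and $\Out$ on $\IR^N$ by
\begin{gather*}
\In[\tau,y]:=\mathbf 1_q\otimes Ay,\qquad\Out[\tau,y]:=\epsilon\,\mathbf 1_{q'}\otimes By,\qquad\tau=(q,A,B,q'),
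\end{gather*}
where $\mathbf 1_q$ is the unit vector of the state $q$. A \emph{chain} is a sequence $v=(v_0,v_1,\ldots)$ of cells with
\begin{gather*}
\In v_0=0,\qquad\In v_{n+1}=\Out v_n\quad(n\geq0).
\end{gather*}
Zero cells are allowed, and trailing zero cells are omitted from the notation. If the vectors $y$ may have negative entries, we speak of a \emph{signed chain}.

\begin{lemma}[Chains recognize $K$]\label{lem_chain}
\leavevmode
\begin{itemize}
\item[(a)] If a chain begins with $[\st,y]$ and $y_0>0$, then $(y_1,\ldots,y_k)/y_0\in K$.
\item[(b)] For $\theta\in K$ there is a chain with $v_0=[\st,(1,\theta,\mathbf 0)]$ and $v_1=\epsilon\,[\idle,(1,\theta,\mathbf 0)]$ which uses no auxiliary rule after $v_0$ and satisfies $\|v_n\|_1\leq2\,(2\epsilon)^n$ for all $n$.
\end{itemize}
\end{lemma}
\begin{proof}
Deferred to the Appendix.
\end{proof}

The \emph{statistic} of a square-summable signed chain is the pair of $N\times N$ matrices
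\begin{gather*}
M(v):=\Big(\sum_{n\geq0}v_nv_n^\top,\ \sum_{n\geq0}v_nv_{n+1}^\top\Big).
\end{gather*}
We call a pair $M=(M_0,M_1)$ of $N\times N$ matrices \emph{$\theta$-consistent} if it passes three tests.
\begin{itemize}
\item[(T1)] $M_0(c,c')=0$ whenever the colors $c,c'$ belong to different rules.
\item[(T2)] $\mathcal E(M)=0$, where
\begin{align*}
\mathcal E(M):={}&\sum_{c,c'}M_0(c,c')\,\big(\langle\In e_c,\In e_{c'}\rangle+\langle\Out e_c,\Out e_{c'}\rangle\big)\\
&-2\sum_{c,c'}M_1(c,c')\,\langle\Out e_c,\In e_{c'}\rangle.
\end{align*}
\item[(T3)] $M_0\big((\st,0),(\st,i)\big)$ equals $1$ for $i=0$ and $\theta_i$ for $i=1,\ldots,k$.
\end{itemize}
Every statistic passes (T1). It also passes (T2), because $\mathcal E(M(v))=|\In v_0|^2+\sum_n|\In v_{n+1}-\Out v_n|^2=0$.

\begin{lemma}[A statistic that does not reveal the run]\label{lem_pad}
One can compute integers $J,\kappa$ and an affine map $\theta\mapsto M^\theta$ with rational coefficients such that the following hold.
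\begin{itemize}
\item[(a)] For every $\theta\in S_k$, the pair $M^\theta$ is entrywise non-negative and $\theta$-consistent, and $M_0^\theta$ is symmetric.
\item[(b)] For every $\theta\in K$, the pair $M^\theta$ is the sum of the statistics of $J$ chains, each of which satisfies $\|v_n\|_1\leq\kappa\,(2\epsilon)^n$ for all $n$.
\end{itemize}
\end{lemma}
\begin{proof}
Deferred to the Appendix.
\end{proof}

\begin{remark}[The role of the key]
A computation launched by $\st$ has key zero and can never enter a sink. With a large key, however, any two of its steps form part of a short chain from a source to a sink. Since statistics are polynomial in the key, the contribution of the actual computation lies, apart from its beginning, in the linear span of the statistics of short chains. A sufficiently large stock of short chains can therefore compensate for it.
\end{remark}

\subsection{From chains to measures on the line}\label{sec_line}
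Put $p_i:=5^{i+1}$ and $P:=\{p_1,\ldots,p_{3N}\}$. Split $P$ into consecutive triples $p_{c,1}<p_{c,2}<p_{c,3}$, one for each color $c$, and let $T_c$ be the sum of the three Dirac measures at these points. We assign the first triple to the color $(\st,*)$, which is annihilated by both $\In$ and $\Out$, and abbreviate its measure by $T:=\delta_{25}+\delta_{125}+\delta_{625}$.

The Laurent polynomials $z^{25}+z^{125}+z^{625}$ and $z^{-25}+z^{-125}+z^{-625}$ have no common root $z\neq0$. Indeed, $\omega=z^{100}$ would satisfy $1+\omega+\omega^6=0=1+\omega^5+\omega^6$. This gives $\omega^4=1$ and then $1+\omega+\omega^2=0$, which is impossible. Their squares are thus coprime too, and Euclid's algorithm yields finitely supported signed measures $\alpha_1,\alpha_2$ on $\mathbb Z$ with rational weights and
\begin{gather}\label{eq_bezout}
\alpha_1*T*T+\alpha_2*\check T*\check T=\delta_0.
\end{gather}
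Choose an integer $W\geq\max P$ such that $\alpha_1,\alpha_2$ are supported in $[-W,W]$, and put
\begin{gather*}
G:=20\,W,\qquad\epsilon:=\tfrac14\,8^{-G-1}.
\end{gather*}
This is not circular, since $N$ does not depend on $\epsilon$. The set of \emph{permitted distances} is
\begin{gather*}
D:=D_0\cup(G+D_0)\cup(-G+D_0)\cup\{|h|\geq30\,W\},\qquad D_0:=(P-P)+[-2,2].
\end{gather*}
It is closed, and $D_0\subset[-W,W]$. For a finite measure $m$, write $m[h]:=m([h-2,h+2])$, and define a pair of matrices $\mathcal M(m)$ by
\begin{gather*}
\mathcal M_0(m)(c,c'):=m[p_{c',2}-p_{c,1}],\qquad\mathcal M_1(m)(c,c'):=m[G+p_{c',2}-p_{c,1}].
\end{gather*}

\begin{lemma}[Decoding]\label{lem_decode}
Let $\theta\in S_k$. Let $m$ be a completely positive measure, concentrated on $D$, such that $\mathcal M(m)$ is $\theta$-consistent and
\begin{gather}\label{eq_triples}
m[0]=\sum_c\ \sum_{1\leq a<a'\leq3}m[p_{c,a'}-p_{c,a}].
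\end{gather}
Then $\theta\in K$.
\end{lemma}
\begin{proof}
Deferred to the Appendix.
\end{proof}

We now define the measures to which this lemma is applied. Let $\lambda(\dd h):=\log(8)\,8^{-|h|}\,\dd h$, and let $\gamma$ be the restriction of $\lambda$ to $[G-1,G+1]$, normalized to a probability measure. For a pair $M=(M_0,M_1)$, put
\begin{gather*}
\mathcal N(M):=\sum_{c,c'}M_0(c,c')\,\check T_c*T_{c'}+\sym\Big(\sum_{c,c'}M_1(c,c')\,\check T_c*T_{c'}*\gamma\Big).
\end{gather*}
With $J$, $\kappa$ and $M^\theta$ from Lemma \ref{lem_pad}, define
\begin{gather*}
\bar\rho:=27\cdot8^WJ\kappa^2\,\lambda|_{[2G-2W,\infty)},\qquad\varphi_i:=|\alpha_i|*\bar\rho,\qquad\beta:=\varphi_1(\IR)+\varphi_2(\IR),
\end{gather*}
and finally, for $\theta\in S_k$,
\begin{gather}\label{eq_mtheta}
m_\theta:=\mathcal N(M^\theta)+4\beta\,\check T*T+\sym\big(T*T*\varphi_1+\check T*\check T*\varphi_2\big).
\end{gather}
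This is a symmetric, non-negative measure which is affine in $\theta$.

\begin{lemma}[Encoding]\label{lem_encode}
If $\theta\in K$, then $m_\theta$ is completely positive.
\end{lemma}
\begin{proof}
Deferred to the Appendix.
\end{proof}

\subsection{Proof of Theorem \ref{thm_main}}
By Lemma \ref{lem_nec}, each of (b) and (c) implies (a). Assume (a). We first check that
\begin{gather}\label{eq_iff}
m_\theta\text{ is completely positive}\quad\Longleftrightarrow\quad\theta\in K.
\end{gather}
The last term in (\ref{eq_mtheta}) is concentrated on $\{|h|\geq35\,W\}$, so $m_\theta$ is concentrated on $D$. The elements of $P-P$ are multiples of $25$, and each non-zero one has a unique representation $p_j-p_i$. Hence $\mathcal M(\mathcal N(M))=M$, and for $\mathcal N(M)$ both sides of (\ref{eq_triples}) equal three times the trace of $M_0$. The middle term in (\ref{eq_mtheta}) only adds $4\beta$ to the diagonal entry of $M_0^\theta$ at the color $(\st,*)$, which affects none of the tests. Thus $m_\theta$ satisfies (\ref{eq_triples}), and $\mathcal M(m_\theta)$ is $\theta$-consistent. Lemmas \ref{lem_decode} and \ref{lem_encode} give (\ref{eq_iff}).

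Let $m_1,\ldots,m_k$ be the measures $m_\theta$ at the vertices of $S_k$. Each is a finite rational combination of atoms at integers and of restrictions of $\lambda$ to intervals with integer or infinite end points. Choose a rational $r>0$ with $r\int2^h\,m_i(\dd h)\leq1$ for all $i$, and let $\ell_i$ have log-ratio measure $r\,m_i$. Then $K(\ell_1,\ldots,\ell_k)=K$ by (\ref{eq_iff}) and Lemma \ref{lem_cp}.

To see that $\ell_i\in\Sp$, consider the integral in (\ref{eq_m}) at $(1,x)$ with $x\in[0,1]$. An atom contributes a piecewise linear function, and a piece of $\lambda$ on the positive half-line contributes a linear one. A piece of $\lambda$ on $[a,a']\subset[-\infty,0]$ contributes
\begin{gather*}
\tfrac34\,(x^2-16^a)+\tfrac32\,x\,(4^{a'}-x)\qquad\text{for }4^a\leq x\leq4^{a'},
\end{gather*}
and is affine on either side of this interval. All coefficients are rational. This proves (b).

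For (c), let $\psi$ be the probability measure on $[0,1]$ with density proportional to $2^{5h}$, and put $m_\theta':=m_\theta*\check\psi*\psi$. Mass is moved by at most $1$. Therefore $m'_\theta$ is still concentrated on $D$, and the masses that enter $\mathcal M$ and (\ref{eq_triples}) are unchanged. A representation (\ref{eq_cp}) of $m_\theta$ gives one of $m'_\theta$ on replacing $f$ by $f*\psi$. So (\ref{eq_iff}) holds for $m'_\theta$ too.

At each vertex, $m'_\theta$ has a continuous density. On each of finitely many intervals with integer or infinite end points, this density is $\log2$ times a rational combination of the functions $2^{ah}$, $a\in\{\pm3,\pm5\}$. No factors $h$ appear, because the exponents that are convolved are distinct. By (\ref{eq_m}), a term $\log(2)\,2^{ah}$ contributes $\frac12\,x^{(a-3)/2}$ to the second derivative of $\ell(1,\cdot)$ at $x=4^h$. The resulting exponents are $0,1,-3,-4$, so two integrations produce no logarithm. The constants of integration are rational as before. After scaling, we obtain functions in $\Sp'$. Every step of the construction is effective. \qed

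\section{Application 1: Undecidability of extendibility}\label{sec_app1}
The case $k=1$ of Theorem \ref{thm_main} concerns a single copula.

\begin{corollary}[There is no algorithmic criterion]\label{cor_undec}
No algorithm decides whether $C_\ell$ is conditionally iid for given $\ell\in\Sp$. The same holds for $\Sp'$. In both cases the problem is equivalent to the complement of the halting problem.
\end{corollary}
\begin{proof}
Given a program, let $K=S_1=\{1\}$ if it runs forever and $K=\emptyset$ otherwise. A program for $K$ lists balls that exhaust $\IR\setminus\{1\}$, and adds a ball around $1$ if the given program halts. Theorem \ref{thm_main} computes an $\ell$ which is extendible if and only if the given program runs forever. Conversely, by Lemma \ref{lem_nec}, non-extendibility can always be confirmed by a finite computation.
\end{proof}

By Lemma \ref{lem_linear}, two is the smallest spline degree for which this happens.

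\begin{remark}[Further consequences]
By Lemma \ref{lem_cp}(b), Corollary \ref{cor_undec} also holds for the copulas
\begin{gather*}
(u,v)\mapsto\frac1{1+\ell(1/u-1,\,1/v-1)},\qquad\ell\in\Sp.
\end{gather*}
These are semialgebraic functions. Properties such as positive quadrant dependence are decidable for them by Tarski's theorem \cite{Tarski}, but being conditionally iid is not.

The proof can also be applied to a program that searches for a contradiction in the axioms ZFC of set theory. If ZFC is consistent, the resulting spline copula is conditionally iid. By G\"odel's second incompleteness theorem, ZFC then cannot prove this.
\end{remark}

A natural way to test extendibility is to look for exchangeable extensions in a large finite dimension. The dimension required cannot be bounded effectively.

\begin{corollary}[No computable dimension suffices]
For every computable function $d:\Sp\to\{2,3,\ldots\}$, there is a non-extendible $\ell\in\Sp$ such that $C_\ell$ is the bivariate margin of an exchangeable extreme-value copula of dimension $d(\ell)$.
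\end{corollary}
\begin{proof}
Given a program, put $s^*:=1/2-2^{-n}$ if it halts after $n\geq1$ steps, and $s^*:=1/2$ if it runs forever. We can write down a program for $K=\{(1-s,s):0\leq s\leq s^*\}$. Let $\ell_1,\ell_2\in\Sp$ be computed by Theorem \ref{thm_main}. Write $\ell^s:=(1-s)\,\ell_1+s\,\ell_2$ and
\begin{gather*}
\ell(x,y):=\tfrac12\,(x+y)+\tfrac12\,\ell^{1/2}(x,y).
\end{gather*}
Suppose that the given program halts after $n$ steps. Then $\ell$ is not extendible, since its log-ratio measure is half that of $\ell^{1/2}$. On the other hand, $\ell^{1/2}=(1-\eta)\,\ell^{s^*}+\eta\,\ell_2$ with $0<\eta\leq2^{1-n}$, and $\ell^{s^*}$ has an extension $\ell_\infty$ as in (\ref{eq_mai}). For $2\leq d\leq2^{n-1}$, the function
\begin{gather*}
\frac{1-\eta}2\,\ell_\infty(t_1,\ldots,t_d,0,\ldots)+\frac\eta2\sum_{i<j\leq d}\ell_2(t_i,t_j)+\frac{1-\eta\,(d-2)}2\sum_{i\leq d}t_i
\end{gather*}
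has non-negative coefficients. It is a symmetric stable tail dependence function with bivariate margin $\ell$. If the assertion were false, we would thus have $2^{n-1}<d(\ell)$. This computable bound on the running time would solve the halting problem.
\end{proof}

\section{Application 2: Thresholds in one-parameter families}\label{sec_app2}
The splines in Corollary \ref{cor_undec} become more complicated as the program grows. One might hope that each fixed parametric family still has an explicit criterion. This fails with a single parameter. A real number is called \emph{upper semicomputable} if it is the infimum of a computable sequence of rationals.

\begin{corollary}[The possible thresholds]
For $s^*\in[0,1]$, the following statements are equivalent.
\begin{itemize}
\item[(a)] $s^*$ is upper semicomputable.
\item[(b)] There are $\ell_1,\ell_2\in\Sp$ such that, for $s\in[0,1]$, the copula $C_{\ell_1}^{1-s}\,C_{\ell_2}^s$ is conditionally iid if and only if $s\leq s^*$.
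\end{itemize}
\end{corollary}
\begin{proof}
By compactness, the segment $\{(1-s,s):0\leq s\leq s^*\}$ is effectively closed if and only if the rationals above $s^*$ can be listed. This is equivalent to (a). Now apply Theorem \ref{thm_main}.
\end{proof}

\begin{example}[A non-computable threshold]
The threshold can be any computable number in $[0,1]$, such as $\pi/4$. It can also be
\begin{gather*}
s^*=1-\sum_{n\in\mathcal H}4^{-n},
\end{gather*}
where $\mathcal H\subset\{1,2,\ldots\}$ is the set of indices of halting programs. This gives two fixed spline copulas for which no algorithm decides, given a rational $s$, whether $C_{\ell_1}^{1-s}\,C_{\ell_2}^s$ is conditionally iid. Such an algorithm would compute $s^*$ to any accuracy, and hence decide membership in $\mathcal H$.
\end{example}

\section{Conclusion}\label{sec_conc}
Although all strong IDT subordinators are described by (\ref{eq_mai}), their bivariate margins cannot be recognized by an algorithm. For weighted geometric means of quadratic spline copulas, the regions of extendibility are exactly the convex, effectively closed subsets of the simplex. Explicit solutions of the infinite extendibility problem must therefore rely on special properties of the family at hand.

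Our results concern exact extendibility, and the Pickands measures we construct have gaps in their support. We do not know whether the problem is decidable for polynomial Pickands dependence functions. Nor do we know whether one can decide membership in the smaller class of copulas generated by a single pair $(F,L)$.

\section*{Appendix: Proofs}

\begin{proof}[Proof of Lemma \ref{lem_cp}]
If (c) holds, the passage times $Y_i$ are iid given $H$, which yields (a). Dividing them by one independent unit exponential variable yields (b).

Assume (a) or (b). There is then an exchangeable sequence $Y=\{Y_i\}_{i\in\IN}$ of positive random variables whose bivariate survival function is $e^{-\ell}$ or $1/(1+\ell)$. In both cases $Y_1$ has a density bounded by one. Put
\begin{gather*}
g_\delta(t):=\frac1\delta\,\IP(Y_i\leq\delta t_i\text{ for some }i),\qquad\bar g_R(t):=\frac1R\int_0^Rg_{e^{-s}}(t)\,\dd s.
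\end{gather*}
These functions vanish at zero and are $1$-Lipschitz for $\|\cdot\|_1$. Further, $\bar g_R(x,y,0,\ldots)\to\ell(x,y)$ as $R\to\infty$. Since $g_\delta(at)=a\,g_{a\delta}(t)$, we also have $\bar g_R(at)-a\,\bar g_R(t)\to0$ for all $a>0$.

Take a Poisson process on $[0,R]$ with intensity $R^{-1}e^s\,\dd s$, and attach to each point $s$ an independent copy of $e^sY$. The componentwise minimum is an exchangeable sequence in the compact space $[0,\infty]^\IN$ with survival function $e^{-\bar g_R}$. Along a subsequence, these laws converge weakly, and $\bar g_R$ converges locally uniformly in each dimension to a function $\ell_\infty$. It is continuous and homogeneous, extends $\ell$, and $e^{-\ell_\infty}$ is the survival function of the limit law. So (i) holds, hence (ii), hence (c).

It remains to compare (iii) with (d). For $F$ with unit mean and $f_F(\dd u)=2^u\,\IP(\log_4X\in\dd u)$, the identity $\min\{4^ux,4^{u'}y\}=2^{u+u'}\min\{2^{u-u'}x,2^{u'-u}y\}$ gives
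\begin{gather*}
\IE_F\big[\max\{xX_1,yX_2\}\big]=x+y-\int\min\{2^hx,2^{-h}y\}\,(\check f_F*f_F)(\dd h).
\end{gather*}
The bivariate margin of (\ref{eq_mai}) thus has log-ratio measure $(1-b)\int\check f_F*f_F\,\mu(\dd F)$, which proves that (c) implies (d).

Conversely, assume (\ref{eq_cp}), and discard $f=0$. Put $w(f):=\int2^uf(\dd u)\cdot\int2^{-u}f(\dd u)$. Then $\int w\,\dd\pi=\int2^h\,m(\dd h)\leq1$. Let $U$ have a law proportional to $2^{-u}f(\dd u)$, and let $F$ be the distribution function of $4^U/\IE[4^U]$. Then $\check f_F*f_F=\check f*f/w(f)$. So $\ell$ is the margin of (\ref{eq_mai}), with $(1-b)\,\mu$ the image of $w\,\dd\pi$ under $f\mapsto F$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem_linear}]
We may assume $m\neq0$. The support $\Sigma$ of $m$ is finite, the numbers $4^h$ for $h\in\Sigma$ are rational, and the masses are algebraic. In (\ref{eq_cp}), almost every $f$ satisfies $\supp f-\supp f\subset\Sigma$. After a translation, $f$ is supported in $\Sigma$.

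Consider the autocorrelations of those probability measures $f$ on $\Sigma$ for which $\check f*f$ is supported in $\Sigma$. They form a compact set of probability vectors in $\IR^\Sigma$, which generates a closed convex cone. By Carath\'eodory's theorem, $m$ is completely positive if and only if it is a sum of $|\Sigma|$ autocorrelations of non-negative measures on $\Sigma$. This is a finite system of polynomial equations and inequalities with algebraic coefficients, and its solvability is decidable \cite{Tarski}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem_nec}]
Convexity follows from Lemma \ref{lem_cp}(d). Let $C_\theta:=\prod_iC_{\ell_i}^{\theta_i}$, and let $P_n(\theta)$ be the matrix of the masses which $C_\theta$ gives to the dyadic squares of side $2^{-n}$. Let $\Gamma_n$ be the convex hull of the matrices $pp^\top$, for probability vectors $p$ of length $2^n$.

If $C_\theta$ is conditionally iid, then $P_n(\theta)\in\Gamma_n$ for all $n$. Conversely, if this holds for all $n$, the checkerboard approximations of $C_\theta$ are conditionally iid. So is their limit $C_\theta$, because the conditionally iid laws on $[0,1]^2$ form a weakly compact set.

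Let $\Delta_n(\theta)$ be the distance from $P_n(\theta)$ to $\Gamma_n$ in the maximum norm. For rational $\theta$, it can be computed to any accuracy by restricting $p$ to a fine grid and solving a linear program. It is $4$-Lipschitz for $\|\cdot\|_1$. Indeed, with $\ell_\theta=\sum_i\theta_i\ell_i$, we have $|\partial C_\theta/\partial\theta_i|=\ell_i\,e^{-\ell_\theta}\leq2\,\ell_\theta\,e^{-\ell_\theta}\leq1$. We can therefore list rational balls that miss the region and cover all $\theta\in S_k$ at which some $\Delta_n$ is positive. It remains to add balls that exhaust $\IR^k\setminus S_k$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem_machine}]
A closed half-space with rational coefficients misses $K$ if and only if its intersection with $S_k$ is covered by finitely many of the listed balls. Each such covering statement is decidable \cite{Tarski}, so these half-spaces can be listed. By strict separation, every point of $S_k\setminus K$ is interior to one of them. Take the closures of their complements, add the two inequalities that express $\sum_i\xi_i=1$, and output $0\leq0$ while waiting for the next item. This gives computable sequences $a_n,b_n\in\{0,1,2,\ldots\}^{k+1}$ with
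\begin{gather*}
K=\big\{\xi\in[0,\infty)^k:\ \langle a_n,(1,\xi)\rangle\leq\langle b_n,(1,\xi)\rangle\text{ for all }n\big\}.
\end{gather*}
Adding $x_0=1$, subtracting $x_0$, and testing for zero are the instructions of a counter machine. For a register with integer contents, exactly one of the last two is applicable. Counter machines compute all computable functions, and can be obtained effectively from a program \cite{Minsky}.

After the step $\idle$, our machine does the following for $n=1,2,\ldots$. It computes $a_n$ and $b_n$ in counters. For $i=0,\ldots,k$, it adds $x_i$ to an empty register $b_{n,i}$ times. Then, for $i=0,\ldots,k$, it subtracts $x_i$ from this register $a_{n,i}$ times. Finally, it erases the register. The run is deterministic, and it is blocked if and only if one of the inequalities fails.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem_chain}]
(a) We show by induction that $\Out v_n=\epsilon^{n+1}y_0\,\mathbf 1_q\otimes x$, where $(q,x)$ is reached after $n$ steps of a run on input $(y_1,\ldots,y_k)/y_0$. This is clear for $n=0$. If it holds for $n$, then $x_0=1$ and $x_*=0$. As $\In v_{n+1}=\Out v_n\neq0$, the rule of $v_{n+1}$ leaves $q$ and is neither $\st$ nor a source. It is not a sink, because $x_*<x_0$. So it is a rule of the machine, and $v_{n+1}/(\epsilon^{n+1}y_0)$ describes a further step. The run is therefore infinite, and Lemma \ref{lem_machine} applies.

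(b) Let $x^{(0)},x^{(1)},\ldots$ be the contents along the infinite run on input $\theta$. Let $\tau_n$ be the rule of the $n$-th step, with $x^{(n-1)}=Ay^{(n)}$ and $x^{(n)}=By^{(n)}$. For each instruction we can take $y^{(n)}\leq x^{(n-1)}$, and $\|x^{(n)}\|_1\leq2\,\|x^{(n-1)}\|_1$. Since $\|x^{(0)}\|_1=2$, the cells $v_n:=\epsilon^n\,[\tau_n,y^{(n)}]$, $n\geq1$, have the required properties.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem_pad}]
\emph{Step 1: short chains.} Call a chain \emph{short} if $v_n=0$ for $n\geq4$ and the color $(\st,0)$ has weight zero in all its cells. Let $\mathcal V$ be the linear span of the statistics of short chains. The short chains with four given rules form a rational polyhedral cone, and we can compute finitely many rational generators of it. As $M(v)$ is quadratic in $v$, the statistics of the generators and of their pairwise sums span all statistics from this cone. In this way we compute rational short chains $g_1,\ldots,g_{J-1}$ whose statistics span $\mathcal V$.

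\emph{Step 2: the map $M^\theta$.} For $u\geq0$ and $\xi\in[0,\infty)^k$, put $x=(u,\xi,\mathbf 0)$ and consider the signed chain
\begin{gather*}
w(u,\xi):=\big([\st,x],\ \epsilon\,[\idle,x],\ \epsilon^2\,[\snk_{q_1},(\Id-E_{*0})\,x]\big).
\end{gather*}
It is linear in $(u,\xi)$. Its only possible negative entry is the key of the last cell, which equals $-\epsilon^2u$. In particular, $w(0,\theta)$ is a short chain. For an integer $R$, define
\begin{gather*}
M^\theta:=M\big(w(1,\theta)\big)-M\big(w(0,\theta)\big)+R\sum_{j<J}M(g_j).
\end{gather*}
The terms quadratic in $\theta$ cancel, so $M^\theta$ is affine in $\theta$. As a linear combination of statistics, it passes (T1) and (T2), and $M_0^\theta$ is symmetric. It passes (T3), because only $w(1,\theta)$ gives weight to $(\st,0)$.

The difference of the first two terms can be negative only at entries $M_0(c,c')$ where both colors belong to $\snk_{q_1}$, and at entries $M_1(c,c')$ where $c$ belongs to $\idle$ and $c'$ to $\snk_{q_1}$. All these entries are positive for a short chain with the rules $\src_{q_0},\idle,\snk_{q_1}$, positive register contents, and $x_*>x_0$. Since the $M(g_j)$ are non-negative and span $\mathcal V$, their sum is positive at these entries. So we can compute $R$ such that $M^\theta\geq0$ for all $\theta\in S_k$. This proves (a). By rational linear algebra, we can further enlarge $R$ so that every element of $\mathcal V$ with entries in $[-20,20]$ equals $\sum_jr_j\,M(g_j)$ for some $r_j\in[-R,R]$.

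\emph{Step 3: the infinite chain.} Let $\theta\in K$, and let $v$ be the chain from Lemma \ref{lem_chain}(b). For $n\geq1$, let $a_n$ be the source cell with $\Out a_n=\In v_n$. Let $z_n$ be the signed sink cell with $\In z_n=\Out v_n$, which exists because $\Id+E_{*0}$ is invertible. Then $v^{(n)}:=(v_0,\ldots,v_n,z_n)$ is a signed chain, $v^{(1)}=w(1,\theta)$, and $M(v^{(n)})\to M(v)$. Comparing terms gives
\begin{gather}\label{eq_telescope}
M(v^{(n+1)})-M(v^{(n)})=M(a_n,v_n,v_{n+1},z_{n+1})-M(a_n,v_n,z_n).
\end{gather}
In either signed chain on the right, number the cells from $j=0$, and add $t\,\epsilon^j$ to the key of the $j$-th cell. The chain equations are preserved, since the machine neither reads nor changes the key. For all large $t$, the result is a short chain. Its statistic is a polynomial in $t$ which lies in $\mathcal V$ for all large $t$, hence also for $t=0$.

Thus (\ref{eq_telescope}) lies in $\mathcal V$. Summing over $n$, and using that $\mathcal V$ is closed, we obtain
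\begin{gather*}
M(v)-M\big(w(1,\theta)\big)+M\big(w(0,\theta)\big)\in\mathcal V.
\end{gather*}
Each of these three statistics has entries bounded by $6$ in absolute value, since $\epsilon\leq1/4$. So this element equals $\sum_jr_j\,M(g_j)$ with $|r_j|\leq R$, and
\begin{gather*}
M^\theta=M(v)+\sum_{j<J}M\big(\sqrt{R-r_j}\ g_j\big).
\end{gather*}
As $R-r_j\leq2R$ and the $g_j$ are known short chains, a suitable $\kappa\geq2$ can be computed without knowing $\theta$. This proves (b).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem_decode}]
\emph{Step 1: labelings.} A \emph{labeling} of a non-empty set $Z\subset\IR$ with \emph{orientation} $\sigma\in\{\pm1\}$ is a map $i:Z\to\{1,\ldots,3N\}$ such that
\begin{gather}\label{eq_label}
\big|y-x-\sigma\,(p_{i(y)}-p_{i(x)})\big|\leq2,\qquad x,y\in Z.
\end{gather}
We claim that a labeling exists if $Z-Z\subset D_0$. Assume $0\in Z$, and round each $x\in Z$ to the nearest $\bar x\in P-P$. Then $\bar y-\bar x$ is a multiple of $25$ within distance $6$ of the element of $P-P$ nearest to $y-x$, so it equals this element.

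Write each non-zero $\bar x$ as $p_j-p_i$. For two such pairs $(i,j)$ and $(i',j')$, there are $a,a'$ with
\begin{gather*}
p_j+p_{i'}+p_{a'}=p_i+p_{j'}+p_a.
\end{gather*}
By uniqueness of expansions in base $5$, both sides have the same terms. If $i\neq i'$ and $j\neq j'$, then $j=i'=a$. In that case $p_a$ occurs at least twice on the left and only once on the right, a contradiction. So any two pairs agree in one coordinate. It follows that all pairs have the same $i$, or all have the same $j$. The rounded set is accordingly contained in $P-p_i$ or in $p_j-P$, which proves the claim.

If a labeling $(i,\sigma)$ takes at least three values, it is the only labeling of $Z$. Indeed, any labeling $(i',\sigma')$ satisfies $\sigma\,(p_{i(y)}-p_{i(x)})=\sigma'\,(p_{i'(y)}-p_{i'(x)})$ for all $x,y$. If $\sigma'=-\sigma$, then $i'(x)=i(y)$ whenever $i(y)\neq i(x)$, which is impossible with three values. So $\sigma'=\sigma$, and then $i'=i$.

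\emph{Step 2: clusters.} Write $m$ as in (\ref{eq_cp}). Since $D$ is closed, $\pi$-almost every $f$ satisfies $\supp f-\supp f\subset D$. Fix such an $f$. As $D$ misses the interval $(W,19\,W)$, the relation $|x-y|\leq W$ is an equivalence relation on $\supp f$. Call its classes \emph{clusters}. Each cluster $Z$ has positive mass and satisfies $Z-Z\subset D_0$. Choose a labeling of it, and let $f_Z(i)$ be the mass of its points with label $i$. By (\ref{eq_label}), for either orientation,
\begin{gather*}
(\check f*f)[0]=\sum_Z\sum_if_Z(i)^2,\qquad(\check f*f)[p_j-p_i]=\sum_Zf_Z(i)\,f_Z(j)\quad(i\neq j).
\end{gather*}
For $\check f*f$, the left side of (\ref{eq_triples}) minus the right side is therefore half the sum of the squares $(f_Z(i)-f_Z(j))^2$, taken over all clusters and all pairs $i<j$ in a common triple. Its $\pi$-integral is zero. Hence, for almost every $f$, the three labels of a color $c$ carry the same mass $v_Z(c)$ in each cluster $Z$. In particular, every cluster uses at least three labels, so its labeling and orientation are unique. Moreover,
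\begin{gather*}
\mathcal M_0(\check f*f)=\sum_Zv_Zv_Z^\top.
\end{gather*}
By (T1), for almost every $f$, each $v_Z$ is a cell.

\emph{Step 3: successors.} Call two clusters $Z<Z'$ \emph{adjacent} if $Z'-Z$ meets $G+D_0$. Then $Z'-Z\subset[17\,W,23\,W]\cap D=G+D_0$. A cluster has at most one adjacent cluster on each side, since two of them would be within distance $2W$ of each other.

For adjacent clusters, Step 1 applies to $Z\cup(Z'-G)$. By uniqueness, the resulting labeling restricts to the labelings of $Z$ and $Z'$. So both clusters have the same orientation $\sigma$, and the distance from a point of $Z$ with label $i$ to a point of $Z'$ with label $j$ is within $2$ of $G+\sigma\,(p_j-p_i)$. Write $Z\to Z'$ if $\sigma=1$, and $Z'\to Z$ if $\sigma=-1$. Each cluster has at most one successor and at most one predecessor, and
\begin{gather*}
\mathcal M_1(\check f*f)=\sum_{Z\to Z'}v_Zv_{Z'}^\top.
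\end{gather*}

\emph{Step 4: the computation.} It follows that
\begin{align*}
\mathcal E\big(\mathcal M(\check f*f)\big)={}&\sum_{Z\to Z'}|\In v_{Z'}-\Out v_Z|^2\\
&+\sum_{Z\text{ without predecessor}}|\In v_Z|^2+\sum_{Z\text{ without successor}}|\Out v_Z|^2.
\end{align*}
By (T2), the $\pi$-integral is zero, so all terms vanish for almost every $f$. A cluster with $v_Z=[\st,y]$ and its successors thus form a chain, continued by zero cells if necessary. By Lemma \ref{lem_chain}(a), $\xi:=(y_1,\ldots,y_k)/y_0$ lies in $K$ whenever $y_0>0$. Summing over these clusters and integrating, (T3) gives
\begin{gather*}
\int\sum y_0^2\ \dd\pi=1,\qquad\int\sum y_0^2\,\xi\ \dd\pi=\theta.
\end{gather*}
So $K$ is non-empty, and $\theta$ lies in every closed half-space that contains $K$. As $K$ is closed and convex, $\theta\in K$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem_encode}]
Let $0=s_0,s_1,s_2,\ldots$ be a random walk with step distribution $\gamma$. To each of the $J$ chains $v$ in Lemma \ref{lem_pad}(b), associate the random finite measure
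\begin{gather*}
f:=\sum_{n\geq0}\sum_cv_n(c)\,\delta_{s_n}*T_c.
\end{gather*}
Summing the expected autocorrelations over the chains shows that $\mathcal N(M^\theta)+\sym(\rho)$ is completely positive, where
\begin{gather*}
\rho:=\sum_v\ \sum_{n\geq0}\ \sum_{j\geq2}\ \sum_{c,c'}v_n(c)\,v_{n+j}(c')\ \check T_c*T_{c'}*\gamma^{*j}.
\end{gather*}
The density of $\gamma$ is at most $3$. Thus $\check T_c*T_{c'}*\gamma^{*j}$ has density at most $27$, and for $j\geq2$ it is supported in $[2G-2W,\ j\,(G+1)+W]$. On this interval, the density of $\lambda$ is at least $8^{-j(G+1)-W}$. Since $2\epsilon\cdot8^{G+1}=1/2$, we obtain
\begin{gather*}
\rho\ \leq\ \bar\rho\,\sum_{n\geq0}(2\epsilon)^{2n}\sum_{j\geq2}2^{-j}\ \leq\ \bar\rho.
\end{gather*}
Consequently, $\chi_i:=\varphi_i-\alpha_i*\rho$ satisfies $0\leq\chi_i\leq2\varphi_i$ for $i=1,2$. In particular, $\beta':=\chi_1(\IR)+\chi_2(\IR)\leq2\beta$.

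The measures $\check T+\delta_s*T$ and $T+\delta_s*\check T$ have the autocorrelations
\begin{gather*}
2\,\check T*T+\sym(\delta_s*T*T)\qquad\text{and}\qquad2\,\check T*T+\sym(\delta_s*\check T*\check T).
\end{gather*}
Integrate the first against $\chi_1(\dd s)$ and the second against $\chi_2(\dd s)$, and add $(4\beta-2\beta')\,\check T*T$. By (\ref{eq_bezout}), this shows that
\begin{gather*}
4\beta\,\check T*T+\sym\big(T*T*\varphi_1+\check T*\check T*\varphi_2\big)-\sym(\rho)
\end{gather*}
is completely positive. Adding $\mathcal N(M^\theta)+\sym(\rho)$ gives $m_\theta$.
\end{proof}

\end{document}
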